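# Hybrid Control of Multiple Fixed-Wing Aircraft with Linear Arrival Times under Near-Minimal Goal Separation and Communication Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a distributed hybrid protocol that steers any number of vehicles with speed and turning-rate constraints to loiter circles around assigned goals in the obstacle-free plane. The communication radius and the distances between goals need only exceed the safety distance by a fixed margin, which can be arbitrarily small. The vehicles share a clock and a coordinate frame, exchange messages of unrestricted size, loiter on circles wider than their tightest turn, and start far enough apart to align their headings. We prove safety and a positive dwell time. Each vehicle reaches its circle in time linear in its own start-goal distance, and all vehicles remain on their circles after a time linear in the largest such distance. The constants are large but independent of the number of vehicles. Below the safety distance, the goal separation can make the task infeasible, and the communication radius forces quadratic worst-case time on deterministic protocols.

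## I. Introduction

A fixed-wing aircraft can neither stop nor turn sharply, and it may hear only the aircraft closest to it. Distributed safety under such constraints is by now well studied. Barrier functions for fixed-wing teams are built from evasive maneuvers in [2]. The R3R framework [3] guarantees safety for all time with a finite communication radius, but it does not exclude deadlock. The vector fields of [4] coordinate curvature-constrained robots along given paths over a connected communication graph. Guarantees on arrival are strongest for robots that can stop. The decentralized grid algorithm of [5] is complete and bounds the distance traveled. Centralized planners move holonomic discs in time proportional to the largest start-goal distance, provided that the starts, and likewise the goals, are two diameters apart [6] or more than $4/3$ of a diameter apart [7].

Hybrid protocols address safety and arrival together for vehicles that cannot stop. The generalized roundabout policy [8] reserves a disc containing a full turning circle for each vehicle. It is proved safe for any number of vehicles and live for two, and its liveness for larger teams is supported by Monte Carlo evidence. The closest work is that of Garg and Panagou [1]. Their main theorem states that any number of aircraft eventually reach loiter circles of radius $r_c$, while keeping a safety distance $d_m$. Their communication radius $R_c$ may be only slightly larger than $d_m$. The goals must be more than $R_c+2r_c$ apart, and no bound on the arrival time is given.

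Compared with [1] and [8], we let the loiter circles overlap, and we keep the aircraft apart by flying the circles in phase. Fix any margin $\epsilon>0$ and any $r_c$ larger than the minimum turning radius. The contributions are as follows:

1. The required goal separation is lowered from $R_c+2r_c$ to $d_m+\epsilon$, for every $R_c\ge d_m+\epsilon$.
2. An aircraft at distance $d_i$ from its goal reaches its circle in time $O(1+d_i)$. All aircraft stay on their circles after time $O(1+\max_i d_i)$. These orders are optimal, and the constants do not depend on the number of aircraft.
3. For both the goal separation and the communication radius, $d_m$ is the exact threshold for this guarantee.

Unlike [1], we use a common clock and long messages. We also use a different initial condition, which allows the disjoint reserved discs of [8] up to the margin $\epsilon$. Some change is unavoidable, because the initial condition of [1] admits states from which no control avoids a collision.

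The protocol has three modes: *Synchronize*, *Loiter* and *Shift*. They let the center of a loiter circle move like a slow holonomic point. Using a circle as a way to stop comes from [8], and equal turning rates serve as an evasive maneuver in [2]. We also use permutation routing on grids [9, 10], blocks sized to the travel distance [6, 11], and expansion of a configuration to make room [12]. Two ingredients are new. The first is a meeting procedure by which a densely packed group, possibly without any communication link at the outset, discovers its members and rearranges itself in bounded time. The second is an assignment of temporary goals, at doubling scales, that keeps long-range traffic from delaying short-range traffic.

Section II states the problem. Section III defines the modes, and Section IV analyzes them. Section V gives the switching logic and the main theorem. Section VI proves the negative results, and Section VII concludes.

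## II. Modeling and Problem Statement

### A. System Description

Agent $i\in\{1,\dots,N\}$ has position $\mathbf r_i=(x_i,y_i)$ and heading $\theta_i$. As in [1],

$$\dot x_i=v_i\cos\theta_i,\quad \dot y_i=v_i\sin\theta_i,\quad \dot\theta_i=\omega_i,\qquad 0<v_{min}\le v_i\le v_{max},\quad |\omega_i|\le\omega_{max}. \tag{1}$$

Let $r_{min}=v_{min}/\omega_{max}$ and fix $r_c>r_{min}$. The value $r_c=(v_{min}+v_{max})/(2\omega_{max})$ of [1] qualifies whenever $v_{min}<v_{max}$. The *goal circle* of agent $i$ has center $\mathbf r_{gi}$ and radius $r_c$. Put $d_i=\|\mathbf r_i(0)-\mathbf r_{gi}\|$ and $D=\max_i d_i$.

A *protocol* is a single deterministic program run by all agents. An agent knows the design parameters, the time $t$, and its own state and goal in a common frame. It can sense agents within distance $R_c$ and exchange messages with them, without delay, loss or size limit. It is told nothing else; in particular, it knows neither $N$ nor $D$.

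Let $\boldsymbol\nu(\theta)=(\sin\theta,-\cos\theta)$ and take $\theta_i(0)\in[0,2\pi)$. The center of the tightest initial left turn is $\mathbf o_i=\mathbf r_i(0)-r_{min}\boldsymbol\nu(\theta_i(0))$. For a design margin $\epsilon>0$ we assume the following.

**Assumption 1.** $\|\mathbf r_{gi}-\mathbf r_{gj}\|\ge d_m+\epsilon$ for all $i\ne j$.

**Assumption 2.** $\|\mathbf o_i-\mathbf o_j\|\ge d_m+\epsilon+r_{min}\min\{|\theta_i(0)-\theta_j(0)|,\,2\}$ for all $i\ne j$.

**Remark 1.** Assumption 2 holds for equal headings if the initial positions are $d_m+\epsilon$ apart. It holds for arbitrary headings if they are $4r_{min}+d_m+\epsilon$ apart. Hence the condition $\|\mathbf r_i(0)-\mathbf r_j(0)\|>R_c$ of [1] implies it when $R_c\ge4r_{min}+d_m+\epsilon$.

### B. Problem Statement

Given $R_c\ge d_m+\epsilon$, we seek a protocol that keeps $\|\mathbf r_i(t)-\mathbf r_j(t)\|\ge d_m$ for all $t\ge0$ and $i\ne j$, and that brings every agent permanently onto its goal circle. The trajectories must be continuously differentiable, and the arrival times must be bounded independently of $N$.

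### C. Parameter Bounds

Put $h=\epsilon/4$ and choose the unit of length so that $d_m+h=1$. Then $0<h<1$ and $d_m+\epsilon=1+3h$.

A set is *$\sigma$-separated* if its points are pairwise at least $\sigma$ apart. Let $M(S,\sigma)$ be the largest size of such a set in a closed square of side $S$. Then

$$\frac2{\sqrt3}\,\frac S\sigma\Big(\frac S\sigma-\frac12\Big)\le M(S,\sigma)\le\frac2{\sqrt3}\Big(\frac S\sigma\Big)^2+\frac{2S}\sigma+1. \tag{2}$$

The upper bound is Oler's inequality [13]. The lower bound follows by counting a triangular lattice row by row.

For a length $\ell$, let $m$ be the integer part of the upper bound with $S=\ell$ and $\sigma=1+2h$. Comparing leading terms in (2), we can fix $\ell>4$ so large that $[2,\ell-2]^2$ contains $m+30$ points of a triangular lattice of spacing $1+h$. Finally, set

$$\kappa=\min\Big\{\frac h{100},\,r_c-r_{min}\Big\},\quad \lambda=\frac1{1+h},\quad W=20(\ell+1),\quad L=\frac{W+2}{1-\lambda}. \tag{3}$$

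### D. Notations

A *constant* depends only on $v_{min},\omega_{max},d_m,r_c$ and $\epsilon$. The *cells* are the translates of $[0,\ell)^2$ by $\ell\mathbb Z^2$, indexed by $\mathbb Z^2$. Distances between cells are measured by the maximum norm of the difference of their indices. Each cell carries a translate of the $m+30$ lattice points above, called its *storage points*. A *domino* is a pair of cells sharing a side. Ties between agents are broken by the lexicographic order of their goals.

### E. Design Overview

Every agent synchronizes once and then flies laps of a common duration. Before each lap, it decides whether to keep its circle or to displace it slightly.

**Table 1. Modes of the hybrid system.**

| Mode | What | When |
|---|---|---|
| $q_{i1}$ | Turn at an individually chosen rate | Until all headings agree |
| $q_{i2}$ | Fly one circle of radius $r_c$ | The center should stay |
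| $q_{i3}$ | Fly four straight segments and four quarter turns | The center should move |

## III. Modes of the Hybrid System

In every mode $v_i=v_{min}$.

### A. Synchronize ($q_{i1}$)

Fix an integer multiple $T_0>2\pi/\omega_{max}$ of $2\pi/\omega_{max}$ so large that

$$\frac{v_{min}}{\omega_{max}-2\pi/T_0}\le r_{min}+\frac h4. \tag{4}$$

On $[0,T_0]$, agent $i$ applies $\omega_i=\omega_{max}-\theta_i(0)/T_0$.

### B. Loiter ($q_{i2}$)

After $T_0$, time is divided into *laps* of duration $2\pi r_c/v_{min}$. Every heading will be zero modulo $2\pi$ at the start of a lap. At such a time, the *center* of agent $i$ is $\mathbf p_i=\mathbf r_i+(0,r_c)$. In a Loiter lap $\omega_i=v_{min}/r_c$, so the agent flies once around $\mathbf p_i$.

### C. Shift ($q_{i3}$)

This mode takes a vector $\mathbf w=(w_1,w_2)$ with $\|\mathbf w\|\le\kappa$. The agent flies straight segments of lengths

$$\frac{\pi\kappa+w_1}2,\quad\frac{\pi\kappa+w_2}2,\quad\frac{\pi\kappa-w_1}2,\quad\frac{\pi\kappa-w_2}2, \tag{5}$$

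in this order. Each is followed by a left quarter turn of radius $r_c-\kappa$.

## IV. Analysis of Individual Control Laws

### A. Safety and Convergence of Mode $q_{i1}$

**Lemma 1.** *Under Assumption 2, the aircraft are $(1+2h)$-separated throughout $[0,T_0]$. At time $T_0$, all headings are zero modulo $2\pi$.*

*Proof.* We have $\theta_i(t)=\omega_{max}t+(1-t/T_0)\theta_i(0)$. This gives the second claim, and it shows that $|\theta_i-\theta_j|$ does not increase. With $\rho_i=v_{min}/\omega_i$,

$$\mathbf r_i(t)=\mathbf o_i+r_{min}\boldsymbol\nu(\theta_i(t))+(\rho_i-r_{min})\big(\boldsymbol\nu(\theta_i(t))-\boldsymbol\nu(\theta_i(0))\big).$$

By (4), the last term has norm at most $h/2$. Since $\|\boldsymbol\nu(\alpha)-\boldsymbol\nu(\beta)\|\le\min\{|\alpha-\beta|,2\}$, Assumption 2 gives $\|\mathbf r_i(t)-\mathbf r_j(t)\|\ge1+3h-h$. ∎

### B. Safety of Modes $q_{i2}$ and $q_{i3}$

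**Lemma 2.** *A Shift maneuver lasts exactly one lap, restores the heading, and adds $\mathbf w$ to the center. If the centers are $(1-\kappa)$-separated at the start of a lap, then the aircraft are $d_m$-separated throughout that lap, whichever of the two modes each one uses.*

*Proof.* The path has length $2\pi\kappa+2\pi(r_c-\kappa)=2\pi r_c$ and turns through $2\pi$. The displacements along the four arcs cancel, and those along the segments (5) sum to $\mathbf w$.

Suppose that lengths $a$ and $s$ have been flown so far on arcs and on segments, respectively. The heading then differs from that of a Loiter lap by

$$\frac a{r_c-\kappa}-\frac{a+s}{r_c}=\frac{a\kappa}{r_c(r_c-\kappa)}-\frac s{r_c}.$$

Both fractions on the right lie in $[0,2\pi\kappa/r_c]$. Integrating over the lap, the position differs from that of a Loiter lap by at most $4\pi^2\kappa<40\kappa$.

The distance between two loitering aircraft always equals the distance between their centers. Hence all distances are at least $1-81\kappa>1-h=d_m$. ∎

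### C. Input Bounds in Each Mode

All turns are left turns of radius at least $r_{min}$, so $0\le\omega_i\le\omega_{max}$. Every straight segment is longer than $\kappa$, and every arc is longer than $r_{min}$. Thus $\omega_i$ is piecewise constant, with consecutive switches at least

$$\tau_d=\min\{\kappa,r_{min}\}/v_{min} \tag{6}$$

apart. This excludes Zeno behavior under any switching logic, and it makes $\mathbf r_i$ continuously differentiable.

## V. Switching Logic and Convergence to Goal

### A. Hybrid System Formulation

The continuous state of an agent is $(\mathbf r_i,\theta_i,t)$. Its mode and memory are updated only between laps.

In this section and the appendices, the location of an agent means its center. By Lemma 2, an agent can move by any vector of norm at most $\kappa$ per lap. For safety, it suffices to keep the centers $(1-\kappa)$-separated. Between laps, the distances between aircraft equal those between centers, so agents whose centers are within distance $1<R_c$ can communicate.

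All motion of the centers takes place in *meetings*, which are described by the next lemma.

**Lemma 3.** *Let $Q=\mathbf z+[-\ell,\ell]^2$, and let $B$ be the closed disc of radius $L$ about $\mathbf z$. Suppose that, at a scheduled time, the centers are $(1+h)$-separated and some agents in $Q$, possibly none, are designated as callers. Suppose also that the agents outside $B$ do not move. There is a distributed procedure, lasting a constant number of laps, with the following properties.*

1. *If there is no caller, no agent moves.*
2. *Otherwise, all agents in $Q$ learn each other's locations and memories. They then move to any new locations in $Q$ computed from this common information, provided that the resulting configuration of all $N$ agents is $(1+h)$-separated. All other agents end where they began.*
3. *The agents in $B$ remain in $B$, and all centers remain $(1-\kappa)$-separated.*

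*Proof.* See Appendix A. ∎

Meetings are grouped into *steps*. Each step uses a family of disjoint dominoes that depends only on the time. Every agent is initially *pending* and later becomes *delivered*. A meeting is scheduled for each domino of the family. Its point $\mathbf z$ is the midpoint of the domino, and its callers are the pending agents in the domino.

Color each domino by the index of its lower left cell modulo $\lceil(2L+2)/\ell\rceil+1$. The discs of two dominoes of the same color are then at least $2$ apart. A step processes the colors one after another and ends with one lap in which everybody loiters. All steps therefore have the same constant duration.

In a meeting with a caller, the occupants of the domino choose how to divide themselves between its two cells. Agents outside the domino keep their locations. Each of the two cells is then laid out as follows.

- **(R1)** If every occupant has its goal in this cell, every occupant is placed at its goal.
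- **(R2)** Otherwise the occupants take distinct storage points, with one possible exception. One occupant whose goal is in the cell may be *marked*. That agent is placed at its goal, and the others use only storage points at distance at least $2$ from it.

The first step is exceptional. It uses a tiling by horizontal dominoes, and every agent simply takes a storage point of its own cell. The *load* of a cell is its number of occupants between meetings.

**Lemma 4.** *As long as no cell is assigned a load above $m+4$, all steps can be executed and the centers remain $(1-\kappa)$-separated.*

*Proof.* By comparing areas of discs of radius $1/2$, at most $25$ storage points lie within distance $2$ of any point. So (R2) is feasible.

Storage points are at least $2>1+h$ away from every other cell. During the first step, each cell holds either only initial centers or only agents on storage points. The initial centers are $(1+2h)$-separated by Lemma 1. After the first step, every agent rests on a storage point or at its own goal, and the goals are $(1+3h)$-separated. Hence the configuration remains $(1+h)$-separated when any set of cells is laid out again.

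Lemma 3 now applies to each meeting. Simultaneous meetings do not interfere, because their agents stay in discs that are at least $2$ apart. ∎

We may therefore argue in terms of cells. In one step, every scheduled domino containing a pending agent pools the information of its occupants and redistributes them between its two cells.

### B. Temporary Goal Assignment

The *start cell* of agent $i$ contains its center at time $T_0$, and its *goal cell* contains $\mathbf r_{gi}$. Let $e_i$ be the distance between these two cells. By (2), Lemma 1 and Assumption 1, each cell is the start cell of at most $m$ agents and the goal cell of at most $m$ agents.

After the first step, the protocol runs *stages* $k=0,1,2,\dots$. Stage $k$ partitions the cells into square *blocks* of side $n_k=5m\,2^k$, aligned at multiples of $n_k$. Each block is thus contained in a block of the next stage.

A stage has four *rounds*, one for each of the four shifts of the partition of the blocks into $2\times2$ groups. Such a group is a *box*, and its side is $b=2n_k$ cells. A pending agent $i$ is *due* in a round if $e_i\le2^k$ and its start and goal cells lie in the same box.

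The following will hold at the beginning and at the end of every round of stage $k$.

- **(I1)** Every delivered agent $i$ is in its goal cell and has $e_i\le2^k$.
- **(I2)** Every pending agent is in the block containing its start cell.
- **(I3)** Every load is at most $m+1$.

Due agents will be sent to their goal cells. The other pending agents must make room for them.

**Lemma 5.** *Suppose that (I1) and (I2) hold at the beginning of a round, and fix a box. Each pending agent of the box that is not due can be assigned a temporary cell in its start block, in such a way that all loads in the box are at most $m+1$ once the due agents are in their goal cells.*

*If the box has fewer than $b$ pending agents, the assignment needs only their data. Otherwise it uses the data of all agents in the box.*

*Proof.* Delivered and due agents together contribute at most $m$ to the final load of any cell. If there are fewer than $b\le n_k^2$ pending agents, give those that are not due distinct cells of their start blocks.

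Otherwise, consider one block. Every agent to be placed in it either starts in it, or has its goal in it and satisfies $e_i\le2^k$. In both cases its start cell is within distance $2^k$ of the block. The number of these agents is therefore at most

$$m(n_k+2^{k+1})^2=(25m^3+20m^2+4m)4^k\le(m+1)n_k^2.$$

Place the delivered and due agents in their goal cells. Then assign the rest greedily to cells of load below $m+1$. ∎

### C. Contents of Communication Package

The *record* of an agent consists of its goal, its start cell, its current cell and its status. Apart from the flags used inside meetings, messages carry lists of records. Empty cells cannot relay messages, so pending agents carry the lists.

**Lemma 6 (Survey).** *In $8(b-1)$ steps, all pending agents of a box can obtain the same list. It consists of the records, taken at the start of these steps, of all agents in those rows of the box that contain a pending agent. Every agent ends in its original cell, delivered agents never change cells, and no load rises by more than $2$.*

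*Proof.* A *sweep* of a line of $b$ cells schedules the dominoes $(1,2),\dots,(b-1,b)$ and then $(b-1,b),\dots,(1,2)$. During the first half, a domino that contains a pending agent but no courier of this sweep appoints a pending occupant as courier. The courier advances with the dominoes to cell $b$ and then to cell $1$. A line containing a pending agent thus has exactly one courier, and that courier meets every agent of the line during the second half.

Sweep all rows simultaneously, and then sweep the first column. The column courier now has the required list. Next, replay these $4(b-1)$ steps in reverse, with each courier retracing its cells. The column courier meets all row couriers again, and each of them then meets its whole row. This distributes the list and restores the original cells.

At most one row courier and one column courier visit a cell at any time. ∎

### D. Switching Logic

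One more operation is needed.

**Lemma 7 (Route).** *Suppose that all pending agents of a box know each other's current cells and target cells in the box. Suppose also that the initial and the resulting loads, counting delivered agents, are at most $m+2$. Then the pending agents can reach their targets in $3b(m+2)$ steps. Loads stay at most $m+3$, and delivered agents never change cells.*

*Proof.* See Appendix B. ∎

In each round, all boxes perform the following operations simultaneously. Every operation takes its full scheduled time, even if there is nothing to do.

1. Survey.
2. If there are at least $b$ pending agents, Route the first $b$ of them to the leftmost cells of the $b$ rows, one per row. All other agents keep their cells.
3. Survey again.
4. Route the due agents to their goal cells, and the other pending agents to the temporary cells of Lemma 5.
5. Perform $m$ steps on a tiling of the box by horizontal dominoes, with nobody changing cells. In the $j$th of these steps, mark the $j$th due agent of each cell, if there is one. At the end, all due agents become delivered.

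**Remark 2.** A few pending agents cannot inspect $b^2$ cells in $O(b)$ steps. This is why Lemma 5 has two cases. When pending agents are few, they need no information about the delivered ones. When they are many, operation 2 puts one in every row.

### E. Convergence to the Goal Circles

**Theorem 1.** *Let $\epsilon>0$, $r_c>r_{min}$ and $R_c\ge d_m+\epsilon$. There is a constant $C$, depending only on $v_{min},\omega_{max},d_m,r_c$ and $\epsilon$, such that the following holds in the model of Section II, for every $N$ and all data satisfying Assumptions 1 and 2.*

1. *The protocol keeps $\|\mathbf r_i(t)-\mathbf r_j(t)\|\ge d_m$ for all $t\ge0$ and $i\ne j$. The inputs satisfy (1), the speed is constant, and the switches of each $\omega_i$ are at least $\tau_d$ apart.*
2. *Agent $i$ completes a full lap of its goal circle by time $C(1+d_i)$. From that lap on, it stays within distance $C$ of $\mathbf r_{gi}$.*
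3. *Agent $i$ loiters on its goal circle for all $t\ge C(1+D_i)$, where*
$$D_i=\max\{d_j:\ \|\mathbf r_{gi}-\mathbf r_{gj}\|\le C(1+d_j)\}\le D.$$

Between the times in parts 2 and 3, an agent may leave its circle to let others pass. The outline of the proof is as follows.

- The invariants bound the loads, which gives safety.
- Agent $i$ is delivered no later than the first stage with $2^k\ge e_i$, and the durations of the stages form a geometric series.
- Only pending agents call meetings, so an agent is left alone once those that can come near it are delivered.

*Proof.* **Invariants and safety.** After the first step, all agents are pending and in their start cells, so (I1)–(I3) hold. Suppose that they hold at the beginning of a round.

Operation 1 has loads at most $m+3$, and it makes all pending agents of the box known to each other. Operation 2 ends with loads at most $m+2$, so Lemma 7 applies to it. Operation 3 has loads at most $m+4$.

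If the box has at least $b$ pending agents, every row now contains one, and operation 3 reveals every agent of the box. In either case, the pending agents have the common data required by Lemma 5. Hence Lemma 7 applies to operation 4, and (I1)–(I3) hold after operation 5. They carry over to the next stage because the blocks are nested.

No load exceeds $m+4$. Part 1 follows from Lemmas 1, 2 and 4 and from (6).

**First arrival.** Let $k_i$ be the least $k\ge0$ with $e_i\le2^k$, so that $2^{k_i}\le2e_i+1$. In stage $k_i$, the indices of the start and goal blocks of agent $i$ differ by at most one in each coordinate. These blocks therefore share a box in one of the four rounds, and agent $i$ is delivered by the end of that stage.

A round has $16(b-1)+6b(m+2)+m\le35mb$ steps. Stage $k$ thus has at most $1400m^22^k$ steps, and agent $i$ is delivered within

$$1+2800\,m^2(2e_i+1)$$

steps. Its center at time $T_0$ is within $2\rho_i+r_c\le3r_c+1$ of $\mathbf r_i(0)$. Hence $e_i\le1+(d_i+3r_c+1)/\ell$. Since steps have constant duration, agent $i$ is delivered by time $C_1(1+d_i)$ for a constant $C_1$.

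A cell has at most $m$ due agents in operation 5, so agent $i$ is marked in one of those steps. By (R1) or (R2), it flies its goal circle during the last lap of that step.

It never changes cells again. During a meeting, it stays in a disc of radius $L$ that meets its goal cell. The aircraft therefore stays within $2L+\sqrt2\,\ell+r_c+40\kappa$ of $\mathbf r_{gi}$. This proves part 2.

**Permanent arrival.** Let $J_i$ be the set of agents that, at some moment between meetings, are pending and within distance $2L$ of $\mathbf r_{gi}$. Cells have diameter less than $2L$, so $i\in J_i$.

Between meetings, a pending agent $j$ lies in a box of a stage $k\le k_j$ that contains its start cell. Its distance from $\mathbf r_{gj}$ is thus at most a constant times $1+d_j$. Consequently, for a constant $C_2$,

$$j\in J_i\ \Longrightarrow\ \|\mathbf r_{gi}-\mathbf r_{gj}\|\le C_2(1+d_j).$$

Take $C\ge\max\{C_1,C_2\}$ large enough for part 2 as well. All agents of $J_i$ are then delivered by time $C(1+D_i)$.

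When the last of them is delivered, the goal cell of agent $i$ contains no pending agent. By (I1), all of its occupants have their goals in it. This cell has been laid out at least once by (R1) or (R2), namely in operation 5. Its occupants have not changed since its most recent layout, so that layout used (R1). Hence $\mathbf p_i=\mathbf r_{gi}$.

No later meeting with a caller has $\mathbf r_{gi}$ in its disc, since such a caller would belong to $J_i$. Agent $i$ therefore remains in Loiter forever, which proves part 3. ∎

## VI. Tightness of the Conditions

Any control needs time at least $(d_i-r_c)/v_{max}$ to bring agent $i$ to its goal circle. The linear orders in $d_i$ and $D$ are thus optimal. The next theorem concerns the hypotheses. Its second part is related to the lower bounds for oblivious packet routing in [14, 15].

**Theorem 2.**

1. *For every $0<\sigma<d_m$, there is a $\sigma$-separated set of goals for which no $d_m$-separated configuration has all agents on their goal circles.*
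2. *Let $R_c<d_m$ and $\sigma>0$. Consider the two-agent instances with zero initial headings, $\sigma$-separated starts and $\sigma$-separated goals. Suppose that a protocol is safe on all of them. Suppose also that, whenever $d_1,d_2\le D$, both agents are on their goal circles for all $t\ge T(D)$. Then $T(D)\ge cD^2$ for some $c>0$ and all large $D$.*
3. *Take the parameters simulated in [1]: $v_{min}=1.2$, $v_{max}=1.8$, $\omega_{max}=0.5$, $d_m=0.41$ and $R_c=1.64$. Two agents that start head-on at distance $1.65>R_c$ violate the safety distance under all admissible inputs.*

*Proof.* **Part 1.** Place $M(S,\sigma)$ goals in a square of side $S$. Their circles lie in a square of side $S+2r_c$. By (2), $M(S,\sigma)>M(S+2r_c,d_m)$ for large $S$.

**Part 2.** Increasing $\sigma$ weakens the hypothesis, so assume $\sigma>2r_c+d_m$. Write $T=T(D)$, and choose an integer $P\ge D/\sigma+T+2$. A *mission* is a pair (start, goal) of points of $\sigma\{1,\dots,P\}^2$ at distance at most $D$. There are at least $P^2(D/2\sigma)^2$ missions.

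Safe agents never come within $R_c$ of each other, so each mission determines one trajectory. Two missions with different starts and different goals form an admissible instance. Their trajectories therefore stay $d_m$ apart.

Tile the plane by squares of side $d_m/2$. Sample time at $t_j=jd_m/(2v_{max})$ for $0\le j\le J$, where $J\ge1$ is least with $t_J\ge T$. A *slot* is a square together with a sample time.

The missions that visit a given slot pairwise share a start or a goal. Hence they all share one start, or they all share one goal. Label the slot with such a start or goal, treating starts and goals as distinct labels. By the choice of $\sigma$, we can use starts at time $t_0$ and goals at time $t_J$.

Each mission then passes at some point from a slot labeled by its start to a next slot labeled by its goal. This pair of slots determines the mission. A slot has at most nine possible successors, and the trajectories stay within $v_{max}t_J$ of the grid. Therefore

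$$P^2(D/2\sigma)^2\le c'(P+T+1)^2(T+1)\le4c'P^2(T+1),$$

where $c'$ depends only on $\sigma$, $d_m$ and $v_{max}$. The claim follows.

**Part 3.** Let $\xi_i$ and $\eta_i$ be the displacements of agent $i$ along and across its initial heading, and let $\psi_i=\theta_i-\theta_i(0)$. For $t\le0.71$ we have $|\psi_i|\le t/2$, so $2.4\sin(t/2)\le\xi_i\le1.8t$. Since $4.8\sin(0.355)>1.65$, there is a time $t^*\le0.71$ with $\xi_1+\xi_2=1.65$ and $\xi_1,\xi_2\in[0.37,1.28]$.

Moreover, $|d\sin\psi_i/d\xi_i|=|\omega_i|/v_i\le1/2.4$, so $|\sin\psi_i|\le\xi_i/2.4$. Integrating $d\eta_i/d\xi_i=\tan\psi_i$ gives

$$|\eta_i|\le\varphi(\xi_i),\qquad \varphi(\xi)=2.4-\sqrt{2.4^2-\xi^2}.$$

By convexity of $\varphi$, the distance at time $t^*$ is at most $\varphi(1.28)+\varphi(0.37)<0.40<d_m$. ∎

## VII. Conclusions and Future Work

We showed that aircraft with a common clock and room to align their headings can safely reach overlapping goal circles. Their arrival times have the optimal order and do not depend on the size of the team. The goal separation and the communication radius can both be arbitrarily close to the safety distance, and neither can be smaller. For the parameters of Theorem 2, part 3, the required goal separation falls from $7.64$ to any number above $0.41$.

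The result is theoretical. The constant $C$ is very large and grows as $\epsilon\to0$, and a message may contain the records of a whole box. Reducing these costs, and allowing wind, clock errors or obstacles, are natural next problems. We have not determined the weakest admissible initial separation. The boundary cases, in which the goal separation or $R_c$ equals $d_m$, also remain open.

## References

[1] K. Garg and D. Panagou, "Hybrid Planning and Control for Multiple Fixed-Wing Aircraft under Input Constraints," arXiv:1806.07328, 2018.

[2] E. Squires, P. Pierpaoli, R. Konda, S. Coogan and M. Egerstedt, "Composition of Safety Constraints for Fixed-Wing Collision Avoidance Amidst Limited Communications," arXiv:1906.03771, 2019.

[3] T. M. Vielmetti, D. R. Agrawal and D. Panagou, "R3R: Decentralized Multi-Agent Collision Avoidance with Infinite-Horizon Safety," arXiv:2510.06436, 2025.

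[4] Z. Xiao, T. Teng, W. Yao, H. Zhang, X. Wang and Y. Wang, "Distributed Safe Cooperative Vector Field for Trajectory Curvature Constrained Multi-Robot Systems," arXiv:2609.15266, 2026.

[5] H. Wang and M. Rubenstein, "Walk, Stop, Count, and Swap: Decentralized Multi-Agent Path Finding with Theoretical Guarantees," *IEEE Robotics and Automation Letters*, Vol. 5, No. 2, 2020.

[6] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer and C. Scheffer, "Coordinated Motion Planning: Reconfiguring a Swarm of Labeled Robots with Bounded Stretch," *SIAM Journal on Computing*, Vol. 48, No. 6, 2019.

[7] R. Chinta, S. D. Han and J. Yu, "Coordinating the Motion of Labeled Discs with Optimality Guarantees under Extreme Density," arXiv:1807.03347, 2018.

[8] L. Pallottino, V. G. Scordio, A. Bicchi and E. Frazzoli, "Decentralized Cooperative Policy for Conflict Resolution in Multivehicle Systems," *IEEE Transactions on Robotics*, Vol. 23, No. 6, 2007.

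[9] F. Annexstein and M. Baumslag, "A Unified Approach to Off-Line Permutation Routing on Parallel Networks," *ACM Symposium on Parallel Algorithms and Architectures*, 1990.

[10] N. Alon, F. R. K. Chung and R. L. Graham, "Routing Permutations on Graphs via Matchings," *SIAM Journal on Discrete Mathematics*, Vol. 7, No. 3, 1994.

[11] S. Cheung and F. C. M. Lau, "Mesh Permutation Routing with Locality," *Information Processing Letters*, Vol. 43, 1992.

[12] S. D. Han, E. J. Rodriguez and J. Yu, "SEAR: A Polynomial-Time Multi-Robot Path Planning Algorithm with Expected Constant-Factor Optimality Guarantee," *IEEE/RSJ International Conference on Intelligent Robots and Systems*, 2018.

[13] N. Oler, "An Inequality in the Geometry of Numbers," *Acta Mathematica*, Vol. 105, 1961.

[14] A. Borodin and J. E. Hopcroft, "Routing, Merging, and Sorting on Parallel Models of Computation," *Journal of Computer and System Sciences*, Vol. 30, 1985.

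[15] D. Krizanc, "Oblivious Routing with Limited Buffer Capacity," *Journal of Computer and System Sciences*, Vol. 43, 1991.

[16] D. E. Knuth, *The Art of Computer Programming*, Vol. 3, 2nd ed., Addison-Wesley, 1998, Section 5.3.4.

## Appendix

### A. Proof of Lemma 3

Take $\mathbf z=0$, and identify each agent with its location $\mathbf p$ at the start of the meeting. Agents in $B$ are *awake* or *idle*. Initially only the callers are awake. Idle agents do not move, which gives property 1.

Each continuous motion below is piecewise smooth, with a speed bound known in advance. It is sampled at parameter values common to all agents, so finely that consecutive samples are at most $\kappa$ apart. Every phase has a fixed duration, so no agent has to detect its completion.

**Nominal motion.** Fix a polygonal path that starts at $0$, stays in the closed disc of radius $W$ about $0$, and passes within $1/2$ of every point of that disc. The nominal motion of $\mathbf p\in B$ has two parts:

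- the contraction $\mu\mathbf p$, with $\mu$ decreasing from $1$ to $\lambda$;
- the translation $\lambda\mathbf p+\mathbf w$, with $\mathbf w$ running along the fixed path.

Denote its samples by $\gamma_{\mathbf p}(0),\dots,\gamma_{\mathbf p}(n)$. At equal indices, two nominal motions are at least $\lambda(1+h)=1$ apart.

For an agent $\mathbf q\notin B$ and $\lambda\le\mu\le1$,

$$\|\mu\mathbf p-\mathbf q\|^2=\mu\|\mathbf p-\mathbf q\|^2+(1-\mu)\big(\|\mathbf q\|^2-\mu\|\mathbf p\|^2\big)\ge\lambda(1+h)^2>1. \tag{7}$$

Also, by (3),

$$\|\mathbf x-\lambda\mathbf p\|\le W\ \Longrightarrow\ \|\mathbf x\|\le\lambda L+W=L-2. \tag{8}$$

So every point of a nominal motion lies in $B$, at distance more than $1$ from the agents outside $B$.

**Waking.** The agents perform $n_B=\lceil(2L+1)^2\rceil$ *rehearsals*. The participants of a rehearsal are the agents that are awake at its beginning.

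A participant follows its nominal motion. At each index $s=0,\dots,n$, it looks for an agent of $B$ within distance $1$ that either does not participate or has stopped at an earlier index. If it finds one, it stops and wakes any idle agent of $B$ within distance $1$. Newly woken agents wait for the next rehearsal. After index $n$, all participants replay their motion backward, including the waiting time.

To check safety, let $s_{\mathbf p}$ be the stopping index of $\mathbf p$. Put $s_{\mathbf p}=0$ for nonparticipants, and $s_{\mathbf p}=n$ for participants that never stop. At index $s$, the agent is at $\gamma_{\mathbf p}(\min\{s,s_{\mathbf p}\})$. Take two agents of $B$ with $s_{\mathbf p}\le s_{\mathbf q}$.

- For $s\le s_{\mathbf p}$, their distance is at least $1$.
- For $s=s_{\mathbf p}+1$, it is at least $1-\kappa$.
- For $s_{\mathbf p}+1<s\le s_{\mathbf q}$, agent $\mathbf q$ did not stop at index $s-1$. The distance was then greater than $1$, so it is now greater than $1-\kappa$.
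- For $s>s_{\mathbf q}$, the distance does not change.

The backward motion passes through the same configurations.

If anybody stops in a rehearsal, the earliest stop is caused by a nonparticipant. The number of awake agents then increases. By comparing areas, $B$ contains at most $n_B$ agents, and at least one of them is a caller. Hence some rehearsal has no stop. It wakes nobody, so all later rehearsals repeat it.

Let $A$ be the final set of awake agents. The absence of stops gives two facts.

- **(F1)** The sampled contraction of $A$ stays more than $1$ away from every idle agent of $B$.
- **(F2)** Every idle agent of $B$ is more than $W$ away from $\lambda\mathbf p$, for every $\mathbf p\in A$.

Indeed, (F2) holds because the sampled translation of $\mathbf p$ comes within $1$ of every point at distance at most $W$ from $\lambda\mathbf p$.

Put $H=[-10\ell-4,10\ell+4]^2$. For a caller $\mathbf p$, every point of $H$ is within $\sqrt2(11\ell+4)\le W-1$ of $\lambda\mathbf p$. By (F2) and (8), $H$ lies in $B$ and is more than $1$ away from every agent not in $A$. In particular, all agents in $Q$ are awake.

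**Opening.** The agents of $A$ contract once more, which is safe by (F1) and (7). Define the nondecreasing function

$$f(x)=\begin{cases}(10-\lambda)x,&|x|\le\ell,\\ (10\ell+10)\operatorname{sign}x,&|x|>\ell.\end{cases}$$

Each $\mathbf p=(p_1,p_2)\in A$ now follows $\lambda\mathbf p+s\,(f(p_1),f(p_2))$ for $0\le s\le1$. Since $f$ is nondecreasing, no coordinate difference between two agents of $A$ decreases in absolute value. The displacement is at most $\sqrt2(10\ell+10)\le W-1$, so (F2) and (8) give safety with respect to all other agents.

Every agent of $A$ that started outside $Q$ now has a coordinate of absolute value above $10\ell+10$. It is therefore more than $6$ away from $H$, and it waits there.

Every agent $\mathbf p\in Q$ is now at $10\mathbf p$. It moves straight to a nearest point of $3\mathbb Z^2$, with a fixed rule for ties. This point belongs to the set of *sites*

$$\Sigma=3\mathbb Z^2\cap[-10\ell-2,10\ell+2]^2.$$

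These moves stay in $H$ and keep mutual distances above $10-3\sqrt2>5$. The occupied sites are therefore distinct. Adjacent sites cannot both be occupied, so at least one site is vacant.

**Exchange.** The closed unit discs about the sites are disjoint and lie in the interior of $H$. Hence the set $F$ obtained from $H$ by removing the open unit discs is path-connected.

Give each site its own time interval. In that interval, its occupant, if any, moves radially into $F$, follows a fixed path in $F$ that touches the unit circle of every site, and returns. The touching points are included among the samples. The traveler stays at least $1$ away from everybody, and it comes to distance exactly $1$ from every other agent of $Q$. All agents of $Q$ thus learn each other's initial locations and memories.

**Rearrangement.** The agents of $Q$ compute their new locations $\mathbf p'$. The target site of an agent is the point of $3\mathbb Z^2$ nearest to $10\mathbf p'$. These targets are distinct sites, by the same estimate as above.

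A single agent can move safely through $F$ to any vacant site. Treat the agents in order. If another agent occupies the target of the current one, first move that agent to a vacant site. Then move the current agent to its target. Agents already treated are not disturbed, so $2|\Sigma|$ intervals of fixed length suffice.

**Closing.** The agents of $A$ perform, in reverse, the opening motion of the new configuration. That configuration is $(1+h)$-separated. The estimates within $A$, and with respect to the agents outside $B$, therefore hold as before.

It remains to consider the idle agents of $B$. Agents of $A$ that started outside $Q$ retrace paths already shown to be safe from them. Agents of $Q$ remain in $H$, which is more than $1$ away from every idle agent. This proves properties 2 and 3. ∎

### B. Proof of Lemma 7

We use two classical facts. By König's theorem, a regular bipartite multigraph is a disjoint union of perfect matchings. Odd-even transposition sort realizes any permutation of a path with $b$ vertices in $b$ steps, by swaps along the odd and the even edges alternately [16].

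**One item per cell.** Any permutation of one item per cell of the box can be realized in $3b$ steps [9, 10]. To see this, join the initial row of each item to its target row. This gives a $b$-regular bipartite multigraph, which we split into $b$ perfect matchings. Move the items of the $j$th matching along their rows to column $j$, then along that column to their target rows, and then along those rows to their targets. Each of the three phases permutes disjoint paths, using a schedule of dominoes that does not depend on the permutation.

**General loads.** Let $u(c)$ and $u'(c)$ be the initial and final numbers of pending agents in cell $c$, and put $a(c)=\max\{u(c),u'(c)\}$. By hypothesis, $a(c)$ plus the number of delivered agents in $c$ is at most $m+2$.

Regard the pending agents as items. Add fictitious items so that exactly $a(c)$ items start in each cell $c$ and exactly $a(c)$ end there. This is possible because $\sum_c u(c)=\sum_c u'(c)$. Add another $m+2-a(c)$ fictitious items that both start and end in $c$.

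By König's theorem, the items split into $m+2$ permutations of the cells. Realize these one after another. Between two permutations, cell $c$ holds $m+2$ items, at least $m+2-a(c)$ of which are fictitious. Its true load, counting delivered agents, is then at most $m+2$. During a permutation, each cell holds exactly one item of that permutation, so its load is at most $m+3$.

This plan depends only on the data of the pending agents, so they all compute the same plan. Every swap involving a real agent takes place in a domino that contains a pending agent, and can therefore be executed. Delivered agents take part in no swap. The total number of steps is $3b(m+2)$. ∎
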